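# The Optimal Rate of the Matrix Central Limit Theorem against Quantum Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Docter, Xu, Bouland and Hayden build unitary $T$-designs by exponentiating sums of $O(T^2)$ independent random matrices, each matching a few moments of the Gaussian Unitary Ensemble (GUE). In this work, we determine how fast such sums converge. Let $H$ be the normalized sum of $m$ i.i.d. bounded Hermitian $N\times N$ matrices matching $2\ell+1$ tensor moments of the GUE, with $1\le\ell\le N$. We prove that an adaptive algorithm evolving under $\pm H$ for total time $T\in[1,N/2]$ distinguishes it from the GUE with advantage at most $T^2\,(O(T)/\ell m)^{\ell}$. For $T\ge C\ell$ and $N=2^n\ge(2mT)^{C\ell}$, we construct terms that attain this bound, up to the implied constant, until the advantage becomes constant. For fixed $\ell$, the worst case therefore needs $m=\Theta(T^{1+2/\ell})$ terms, a factor of $T$ fewer than Lindeberg's method requires. For sums of random Pauli strings in large dimension, the threshold is $T=\Theta(m^{1/3})$.

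As a consequence, for $T\le2^{cn}$, the ensemble of Chen et al. built from high-precision unitary $\Theta(\log T)$-designs is an approximate adaptive $T$-design with only $O(T/\log T)$ terms. For some choices of the underlying design, this order is necessary.

## 1. Introduction

A unitary $T$-design imitates a Haar random unitary in any experiment that uses it $T$ times. Most constructions multiply simple random unitaries. Chen, Docter, Xu, Bouland and Hayden [CDX+24] instead add simple random Hamiltonians. They take

$$H=\frac1{\sqrt m}\sum_{j=1}^m X_j,\qquad W=e^{i\theta H}e^{i\theta H'},\tag{1}$$

where the $X_j$ are independent and match the first $q$ moments of the GUE, $H'$ is an independent copy of $H$, and $\theta$ is a suitable constant. A central limit theorem makes $H$ look like a GUE matrix, and a product of two GUE exponentials looks Haar random.

The cost of the construction is set by the rate of this central limit theorem. The rate in [CDX+24] comes from Lindeberg replacement, following earlier work on sparse Hamiltonians [CDB+23]. For fixed $q=2\ell+1$, it gives the error $O(T^{2\ell+2}/m^\ell)$. With $q=O(\log T)$, the resulting construction uses $m=O(T^2)$ terms.

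Designs with gate count nearly linear in $T$ have since been obtained by other routes [CBB+24, MPSY24, CHH+24]. The first of these still uses a Lindeberg bound, and avoids its slow convergence by multiplying many short sums. Strong universality theorems are known for the spectrum of a random sum [BvH24], but a quantum algorithm also sees the eigenvectors. For oracles encoding functions, Zhandry's small-range distributions have the sharp error $O(T^3/m)$ [Zha12]. There is also a recent moment-matching method for such oracles [KMSS26], whose query thresholds stay below the square root of the number of samples. To our knowledge, the true rate for the sums (1) was not known.

### 1.1 Our Results

We find this rate, with its dependence on all three parameters.

**Theorem 1.1 (Informal).** *Let $T\ge C\ell$ and $N=2^n\ge(2mT)^{C\ell}$. Consider terms of norm at most $3$ that match $2\ell+1\geq3$ moments of the GUE. In the worst case over such terms, the best advantage for distinguishing $H$ from the GUE in evolution time $T$ lies between*

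$$c\min\Big\{1,\;T^2\Big(\frac{cT}{\ell m}\Big)^{\ell}\Big\}\qquad\text{and}\qquad CT^2\Big(\frac{CT}{\ell m}\Big)^{\ell}.$$

The upper bound needs only $N\ge\max(2T,\ell)$. The worst-case sum passes for the GUE until time $\Theta(\ell\,m^{\ell/(\ell+2)})$. Once $\ell\ge\log m$, this time is $\Theta(\ell m)$, so the numbers of matched moments effectively add.

| Terms | Number used by the Lindeberg argument | Optimal number |
|---|---|---|
| Signed Pauli strings | $T^4$ | $\Theta(T^3)$ |
| Worst case, fixed $\ell$ | $T^{2+2/\ell}$ | $\Theta(T^{1+2/\ell})$ |
| Worst case, $\ell=\Theta(\log T)$ | $T^2$, up to logarithms | $\Theta(T/\log T)$ |

We then return to the ensemble of [CDX+24], whose terms $U_jDU_j^\dagger$ match moments only approximately.

**Theorem 1.2 (Informal).** *Let $C\log T\le q\le cn$, and draw the $U_j$ from a high-precision unitary $q$-design. With $m=O(T/q)$ terms, $W$ is an approximate $T$-design against adaptive, adjoint and controlled queries. For some $q$-designs, $m=\Omega(T/q)$ is necessary even against parallel queries.*

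## 2. Proof Sketch

### 2.1 Balls in Bins Instead of Replacement

A Lindeberg argument exchanges one term at a time. It charges $T/\sqrt m$ for each power of that term, as though the algorithm spent all its time on it. Our proof shows that the algorithm cannot single out a term.

We regard the algorithm's state as a function of the random matrices and expand it in Hermite polynomials. Evolution under a scalar Gaussian for time $T$ reaches degree about $T^2$. Under a large GUE matrix it reaches only degree $O(T)$.

Now write the GUE matrix as a sum of $m$ independent ones. The degree is shared among them exactly like $O(T)$ balls thrown into $m$ bins. While no bin holds more than $\ell$ balls, the dynamics depend only on the first $2\ell+1$ moments. What remains is to bound the amplitude that overflows. Tracking excitations of a purified oracle is an idea from compressed oracles [Zha19, LZ19, MH25].

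### 2.2 A Design That Reveals Collisions

For the converse, we take the signs of the coordinates of $X_j$ from a dual BCH code. Such codes are a standard source of limited independence [ABI86] and of small cubature formulas [Kup06]. There are so few codewords that $\ell+1$ copies of the same one can be recognized.

The Choi state of $e^{i\theta H}$ has constant weight on the $m$ codewords in use, so recognizing the sum becomes a collision problem. A quantum walk in the manner of Ambainis and Szegedy [Amb07, Sze04] solves it with just the advantage that the upper bound allows.

## 3. Preliminaries

### 3.1 Notation

We write $\overline{\mathrm{tr}}=\mathrm{tr}/N$ and normalize the GUE matrix $G$ by $\mathbb EG^2=I$. The semicircle law $\rho_{sc}$ has Fourier transform $J_1(2t)/t$. Throughout, $\theta>0$ is a fixed zero of $J_1(2\theta)$. The zero is simple, so

$$\gamma:=\Big|\int xe^{i\theta x}\rho_{sc}(x)\,dx\Big|>0 .$$

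Constants $c,C>0$ depend at most on $\theta$ and may change from line to line.

Besides Wigner's law and Gaussian concentration, we use two standard estimates [AGZ10]:

$$\Pr\big[\|G\|>2.5\,(\overline{\mathrm{tr}}\,G^2)^{1/2}\big]\le Ce^{-cN},\qquad \mathbb E\Big|\overline{\mathrm{tr}}\,G^k-\int x^k\rho_{sc}\Big|\le\frac{C^k}N\quad(k\le\sqrt N).\tag{2}$$

The second follows from the Harer–Zagier recursion and the Poincaré inequality.

### 3.2 Definitions

**Definition 3.1 (Time-$T$ algorithm).** Such an algorithm applies

$$V_Le^{it_LH\otimes\Gamma_L}\cdots V_1e^{it_1H\otimes\Gamma_1}V_0$$

to a fixed state and then measures a fixed projector. The $V_i$ are unitaries, the $\Gamma_i$ are Hermitian contractions on a finite workspace, and the times $t_i\ge0$ sum to at most $T$. We write $\mathrm{adv}_T(H,G)$ for the supremum of the difference in average acceptance probability.

In particular, $T$ adaptive queries to $e^{\pm i\theta H}$, controlled or not, use time $\theta T$.

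**Definition 3.2 (Bounded GUE design).** A random Hermitian matrix $X$ is a *GUE $(2\ell+1)$-design* if $\mathbb EX^{\otimes k}=\mathbb EG^{\otimes k}$ for $k\le2\ell+1$. It is *$K$-bounded* if

$$\mathbb E\|X\phi(X)\|^2\le K^2\,\mathbb E\|\phi(X)\|^2$$

for every $\mathbb C^N$-valued polynomial $\phi$ of degree at most $\ell$ in the entries of $X$. This holds whenever $\|X\|\le K$ almost surely.

**Definition 3.3 (Parallel design).** A random unitary is an *$\epsilon$-approximate parallel $q$-design* if its $q$-fold channel is within $2\epsilon$ of the Haar one in diamond norm.

## 4. Technical Overview

In all statements, $H$ is the sum (1) of i.i.d. terms, and $\ell,m\ge1$ are integers. We begin with the central limit theorem and its converse.

**Theorem 4.1 (Convergence).** *Let the terms be a $K$-bounded GUE $(2\ell+1)$-design, with $K\ge3$. If $T\ge1$ and $N\ge\max(2T,\ell)$, then*

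$$\mathrm{adv}_T(H,G)\le20K^2T^2\Big(\frac{174\,T}{\ell m}\Big)^{\ell}.$$

**Theorem 4.2 (Matching example).** *Let $T\ge3(\ell+1)$ be an integer and $N=2^n\ge(2mT)^{C\ell}$. There is a finitely supported GUE $(2\ell+1)$-design with $\|X\|\le3$ for which $e^{i\theta H}$ can be distinguished from $e^{i\theta G}$*

1. *with advantage $c\min\{1,T^2(cT/\ell m)^\ell\}$, by $T$ uncontrolled queries to the unitary and its adjoint;*
2. *with advantage $c\min\{1,T(cT/\ell m)^\ell\}$, by $T$ parallel forward queries.*

For $\ell=1$, the Pauli string ensemble of [CDB+23] is already extremal. Its exponent is the one familiar from collision finding [BHT98, Zha12].

**Corollary 4.3 (Pauli sums).** *Let each term be a uniformly random $n$-qubit Pauli string with a uniformly random sign. If $m,T\ge C$ and $2^n\ge(mT)^C$, then $\mathrm{adv}_T(H,G)=\Theta(\min\{1,T^3/m\})$.*

The application to unitary designs uses the hypotheses of [CDX+24] on the terms.

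**Theorem 4.4 (Designs from short sums).** *Let $q\ge4$ and $N=2^n$. Let $D$ be real and diagonal, with $\|D\|\le2$ and*

$$\Big|\overline{\mathrm{tr}}\,D^k-\int x^k\rho_{sc}\Big|\le2^k\,\frac{2q+4}N\qquad(1\le k\le q).$$

*Let $X_j=U_jDU_j^\dagger$, where the $U_j$ are i.i.d. from an $N^{-5q}$-approximate parallel $q$-design. Then $T$ adaptive queries to $W$ and $W^\dagger$, controlled or not, distinguish $W$ from Haar with advantage at most*

$$CT^2\Big(\frac{CT}{qm}\Big)^{\lfloor q/4\rfloor}+\frac{C^qmT}N+\frac{CT}{N^{1/3}}.\tag{3}$$

*For $\delta\le1/2$, this is at most $\delta$ when $C\log(T/\delta)\le q\le cn$ and $m=\lceil CT/q\rceil$.*

*Conversely, suppose $17mq\le T\le\sqrt N$. Then for some exact $q$-design, $W$ is not a $\frac12$-approximate parallel $T$-design.*

The upper bounds rest on one lemma. An *evolution driven by $H$* is a solution of

$$\dot\psi_t=iH_t\psi_t,\qquad H_t=V_t^\dagger(H\otimes\Gamma_t)V_t,\tag{4}$$

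starting from a deterministic unit vector. The unitaries $V_t$ and Hermitian contractions $\Gamma_t$ are deterministic and piecewise constant. If the driving matrix is Gaussian, the *degree* of $\psi_t$ is the random variable $\mathsf d$ for which $\Pr[\mathsf d=d]$ is the squared $L^2$ norm of the degree-$d$ Hermite component.

**Lemma 4.5 (Degree grows linearly).** *Let $1\le\tau\le N$. Suppose an evolution is driven, at each time, by one of finitely many independent GUE matrices. Then at every time $t\le\tau$,*

$$\mathbb E\binom{\mathsf d}{k}\le2\Big(\frac{87\tau}k\Big)^k\qquad\text{for all }k\ge1.$$

### 4.1 Structure of the Paper

Section 5 proves Lemma 4.5, and Section 6 deduces Theorem 4.1. Section 7 constructs the matching examples. Section 8 proves Theorem 4.4, and Section 9 implements the resulting design. Appendix A contains the facts about GUE exponentials used in Sections 7 and 8.

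## 5. The Degree of a GUE Evolution (Proof of Lemma 4.5)

Write the independent matrices as $G^{(a)}=N^{-1/2}\sum_\alpha g_{a\alpha}B_\alpha$ for $1\le a\le f$. The $g_{a\alpha}$ are standard Gaussians. The $B_\alpha$ form a Hilbert–Schmidt orthonormal basis of Hermitian matrices, so $\sum_\alpha B_\alpha YB_\alpha=\mathrm{tr}(Y)I$.

In the Hermite basis, multiplication by $g_{a\alpha}$ is $\mathsf a_{a\alpha}+\mathsf a_{a\alpha}^\dagger$, a sum of bosonic ladder operators. Hence $G^{(a)}=A_a+A_a^\dagger$, where $A_a^\dagger$ raises the degree by one. Let $\mathcal K_d$ be the space of $\mathbb C^N$-valued functions of Hermite degree exactly $d$.

**Lemma 5.1.** *The operator $R_d=(A_1^\dagger,\dots,A_f^\dagger):\mathcal K_d^{\oplus f}\to\mathcal K_{d+1}$ satisfies $\|R_d^\dagger R_d-I\|\le d/N$.*

*Proof.* The commutation relations give

$$R_d^\dagger R_d=I+\frac1N\sum_{a,b,\alpha,\beta}|a\rangle\langle b|\otimes B_\alpha B_\beta\otimes\mathsf a_{b\beta}^\dagger\mathsf a_{a\alpha}.$$

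On symmetric $d$-particle states, the last sum is a sum of $d$ copies of

$$F=\sum_{a,b,\alpha,\beta}|a\rangle\langle b|\otimes B_\alpha B_\beta\otimes|b\beta\rangle\langle a\alpha|,$$

one for each particle. This operator is Hermitian. Moreover $F^2=I$, because $\sum_\alpha B_\alpha B_\beta B_{\beta'}B_\alpha=\delta_{\beta\beta'}I$. ∎

In particular, $\|A_a^\dagger|_{\mathcal K_d}\|\le\sqrt{1+d/N}$. Thus the GUE is itself $3$-bounded when $\ell\le N$.

*Proof of Lemma 4.5.* Let $w_d(t)$ be the norm of the part of $\psi_t$ of degree at least $d$. Only the coupling between degrees $d-1$ and $d$ changes this norm, so

$$\frac{d}{dt}w_d^2\le2\sqrt{1+d/N}\;w_dw_{d-1}.$$

We have $w_0=1$, and $w_d(0)=0$ for $d\ge1$. Induction gives $w_d(t)\le t^d(1+d/N)^{d/2}/d!$. For $d\ge32\tau$, it follows that

$$w_d^2\le\Big[\frac{e^2\tau}d\Big(\frac\tau d+\frac\tau N\Big)\Big]^d\le\Big(\frac{8\tau}d\Big)^d .$$

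Using $\binom dk\le2^d$ in this range, we obtain

$$\mathbb E\binom{\mathsf d}k\le\Big(\frac{32e\tau}k\Big)^k+\sum_{d\ge\max(32\tau,k)}\Big(\frac{16\tau}d\Big)^d .$$

The last sum is at most $1$ if $k\le32\tau$, and at most $2(16\tau/k)^k$ otherwise. In both cases it is at most $(32\tau/k)^k$. Since $32e<87$, the lemma follows. ∎

## 6. A Matrix Central Limit Theorem without Replacement (Proof of Theorem 4.1)

### 6.1 A Common Subspace

Write $G=m^{-1/2}\sum_jG_j$ with independent GUE matrices $G_j$. States driven by $H$ lie in $L^2(X_1,\dots,X_m)$, and states driven by $G$ lie in $L^2(G_1,\dots,G_m)$. Both take values in the algorithm's Hilbert space.

Let $\mathcal P$ be the space of polynomials of degree at most $\ell$ in each of the $m$ matrix arguments. Inner products on $\mathcal P$ involve at most $2\ell$ moments of each term. We may therefore regard $\mathcal P$ as a subspace of both spaces. In either space, let $P$ be the orthogonal projection onto $\mathcal P$, and let $Q=I-P$. Since one further moment matches,

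$$PH_tP=PG_tP.\tag{5}$$

On the Gaussian space, let $\mathsf d_j$ be the Hermite degree in $G_j$. The operator $\mathsf n=\sum_j\mathbf 1[\mathsf d_j\ge\ell]$ counts the full bins. It commutes with $P$.

**Lemma 6.1 (Overflow).** *For $\phi\in\mathcal P$ and any $\psi$ in the Gaussian space,*

$$\|QH_t\phi\|^2,\ \|QG_t\phi\|^2\le\frac{K^2}m\langle\phi,\mathsf n\phi\rangle,\qquad\|PG_tQ\psi\|^2\le\frac{K^2}m\langle\psi,\mathsf n\psi\rangle .$$

*Proof.* Let $X_{j,t}=V_t^\dagger(X_j\otimes\Gamma_t)V_t$, and let $\phi_j$ be the component of $\phi$ with $\mathsf d_j=\ell$. Since $X_{j,t}(\phi-\phi_j)\in\mathcal P$,

$$QH_t\phi=\frac1{\sqrt m}\sum_jQX_{j,t}\phi_j .$$

The $j$th summand is orthogonal to all polynomials of degree at most $\ell$ in $X_j$, and it has degree at most $\ell$ in every other argument. The summands are therefore mutually orthogonal. The $j$th has norm at most $K\|\phi_j\|$, which proves the bound for $H_t$. The same proof applies to $G_t$, because the GUE is $3$-bounded.

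Finally, $QG_tP$ raises a single $\mathsf d_j$ from $\ell$ to $\ell+1$, so it commutes with $\mathsf n$. On the eigenspace $\mathsf n=s$ its norm is at most $K\sqrt{s/m}$. The same then holds for its adjoint $PG_tQ$. ∎

### 6.2 Few Bins Are Full

Fix $1\le\tau\le N$ and put $\varepsilon^2=2(87\tau/\ell m)^\ell$.

**Lemma 6.2.** *If $\psi_t$ is driven by $G$ and $t\le\tau$, then $\langle\psi_t,\mathsf n\psi_t\rangle\le m\varepsilon^2$ and $\|Q\psi_t\|\le7\sqrt\tau\,\varepsilon$.*

*Proof.* Let $G_j'$ be a $z_j$-correlated copy of $G_j$, where $z_j\in[0,1]$. Then $G'=m^{-1/2}\sum_jG_j'$ is $\bar z$-correlated with $G$, where $\bar z=\frac1m\sum_jz_j$. Applying Mehler's formula twice gives

$$\mathbb E\prod_jz_j^{\mathsf d_j}=\mathbb E\langle\psi_t(G),\psi_t(G')\rangle=\mathbb E\,\bar z^{\,\mathsf d}.$$

Hence $(\mathsf d_1,\dots,\mathsf d_m)$ has the law of the bin counts when $\mathsf d$ balls are thrown uniformly into $m$ bins. In particular,

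$$\Pr[\mathsf d_j\ge k]\le m^{-k}\,\mathbb E\binom{\mathsf d}k .$$

Lemma 4.5 with $k=\ell$ proves the first claim. With $k=\ell+1$ and a union bound, it gives $\|Q\psi_t\|^2\le\frac{87\tau}{\ell+1}\varepsilon^2\le49\tau\varepsilon^2$. ∎

### 6.3 Comparing the Two Evolutions

Comparing states directly would give an error of order $\tau\varepsilon$. We obtain its square by comparing amplitudes from both ends.

*Proof of Theorem 4.1.* Run the algorithm, reflect about its accepting subspace, and run it backwards. The return amplitude is twice the acceptance probability minus one. After commuting the fixed unitaries to the end, this amplitude equals $\langle\zeta,S_H(\tau,0)\xi\rangle$. Here $S_H$ is the propagator of an evolution (4), $\tau=2T$, and $\xi,\zeta$ are deterministic unit vectors.

Define the forward and backward states

$$\psi_t=S_G(t,0)\xi,\qquad\chi_t=S_G(\tau,t)^\dagger\zeta,$$

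and define $\psi_t^H,\chi_t^H$ in the same way from $S_H$. From now on, inner products include the expectation.

We use $P\psi_t$ as an approximate solution of the equation driven by $H$. By (5),

$$\frac d{dt}P\psi_t=iH_tP\psi_t-ir_t,\qquad r_t=QH_tP\psi_t-PG_tQ\psi_t .$$

Lemmas 6.1 and 6.2 give $\|r_t\|\le2K\varepsilon$. By Duhamel's formula,

$$\psi^H_t-P\psi_t=i\int_0^tS_H(t,s)\,r_s\,ds,\tag{6}$$

and this vector has norm at most $2K\varepsilon t$. The backward state is also an evolution of the form (4). The same argument therefore gives $\|\chi_t^H-P\chi_t\|\le2K\varepsilon(\tau-t)$.

Pair (6) at time $\tau$ with the constant function $\zeta\in\mathcal P$. This yields

$$\big|\langle\zeta,\psi^H_\tau\rangle-\langle\zeta,\psi_\tau\rangle\big|\le\int_0^\tau|\langle\chi_t^H-P\chi_t,r_t\rangle|\,dt+\int_0^\tau|\langle P\chi_t,r_t\rangle|\,dt .$$

The first integral is at most $2K^2\tau^2\varepsilon^2$. For the second, the same two lemmas give

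$$|\langle P\chi_t,r_t\rangle|=|\langle QG_tP\chi_t,Q\psi_t\rangle|\le K\varepsilon\cdot7\sqrt\tau\,\varepsilon .$$

Since $K\ge3$ and $\tau\ge1$, the total is at most $5K^2\tau^2\varepsilon^2$. The advantage is at most half of this, which is the claimed bound. ∎

## 7. From Collisions to a Distinguisher (Proof of Theorem 4.2)

We identify a matrix $Y$ with its Choi vector $|Y\rangle$, so that $\langle Y|Z\rangle=\overline{\mathrm{tr}}\,Y^\dagger Z$. For a unitary $V$, one query prepares $u=|V\rangle$. Two uncontrolled queries implement the reflection about $u$, with or without a control qubit.

Throughout this section, $k=\ell+1$, $r=\lfloor T/3\rfloor\ge k$, and $\eta=N^{-1/4}$.

### 7.1 A Collision Test

Let $\mathcal S$ be a finite set of unit vectors. Call a unit vector $u$ *$(m,\beta)$-aligned* with $\mathcal S$ if there are orthonormal vectors $e_1,\dots,e_m$, each within $\eta$ of $\mathcal S$, such that $|\langle e_j,u\rangle|^2\ge\beta/m$ for all $j$.

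**Lemma 7.1.** *There is a projector $\Pi$ on $r$ copies, independent of $u$, such that $p=\|\Pi u^{\otimes r}\|^2$ has the following properties.*

*(a) For every unit vector $u$, $\;p\le\eta^{-2}r^k\sum_{\sigma\in\mathcal S}|\langle\sigma,u\rangle|^{2k}$.*

*(b) If $u$ is $(m,\beta)$-aligned, then*

$$\sqrt p\ge\sqrt{p_0}-(k+1)\eta\sqrt{mr^k},\qquad p_0:=\frac12\min\Big\{1,\;m\Big(\frac{\beta r}{4km}\Big)^k\Big\}.$$

*Proof.* For $\sigma\in\mathcal S$ and a set $J$ of $k$ copies, let $\Pi_{J,\sigma}$ project every copy in $J$ onto $\sigma$. Put $Y=\sum_{J,\sigma}\Pi_{J,\sigma}$. Let $\Pi$ be the spectral projector of $Y$ onto $[\eta^2,\infty)$. Part (a) is then Markov's inequality. We also have $\|\Pi^\perp\Pi_{J,\sigma}\|^2\le\|\Pi^\perp Y\Pi^\perp\|\le\eta^2$.

For (b), consider measuring each copy with the projectors onto $e_1,\dots,e_m$ and onto their orthogonal complement. Let $v$ be the component of $u^{\otimes r}$ on which some $e_j$ occurs at least $k$ times.

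We first show that $\|v\|^2\ge p_0$. If $\beta r/m\ge k$, the median number of occurrences of $e_1$ is at least $k$, so $\|v\|^2\ge1/2$. Otherwise, form $k$ disjoint groups of $\lfloor r/k\rfloor$ copies. A given $e_j$ occurs in every group with probability at least $\pi_0=(\beta r/4km)^k$. Multinomial counts are negatively associated [JP83], so $\|v\|^2\ge1-e^{-m\pi_0}\ge p_0$.

Next, assign to each colliding outcome string one pair $(j,J)$ that witnesses the collision. This splits $v$ into at most $mr^k$ orthogonal vectors of the form $e_j^{\otimes J}\otimes v'$. Each is within relative distance $k\eta$ of the range of some $\Pi_{J,\sigma}$. By Cauchy–Schwarz,

$$\|\Pi^\perp v\|\le(k+1)\eta\sqrt{mr^k}\,\|v\| .$$

The claim follows from $\|v\|^2=\langle v,u^{\otimes r}\rangle\le\|v\|\sqrt p+\|\Pi^\perp v\|$. ∎

### 7.2 Amplification by a Quantum Walk

The next lemma is a version of Szegedy's detection procedure [Sze04].

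**Lemma 7.2.** *For any projector $\Pi$ on $r\ge2$ copies, there is an algorithm making at most $3r$ queries to $V$ and $V^\dagger$ whose acceptance probability lies between $c\min\{1,rp\}$ and $r^2p$. Here $p=\|\Pi u^{\otimes r}\|^2$ and $u=|V\rangle$.*

*Proof.* Add an $r$-dimensional index register, with uniform superposition $|+\rangle$. Define

$$R=\sum_{i=1}^r|i\rangle\langle i|\otimes(2|u\rangle\langle u|-I)_i,\qquad\Lambda=|+\rangle\langle+|\otimes\Pi^\perp,\qquad Z=(2\Lambda-I)R .$$

A controlled application of $Z$ costs two queries.

The algorithm prepares $\xi=|+\rangle\otimes u^{\otimes r}$, measures $\Pi$, and accepts on success. Otherwise it picks $t$ uniformly from $\{0,\dots,r-1\}$, runs the Hadamard test for $Z^t$, and accepts on the minus outcome. With $\zeta=\Lambda\xi$, it accepts with probability

$$p+\tfrac14\,\mathbb E_t\|(Z^t-I)\zeta\|^2 .$$

Since $R\xi=\xi$ and $\|\xi-\zeta\|=\sqrt p$, we have $\|(Z-I)\zeta\|=\|(R-I)\zeta\|\le2\sqrt p$. This proves the upper bound.

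For the lower bound, note that $\frac12(Z+Z^\dagger)\Lambda=\Lambda R\Lambda$, and that

$$\langle+|R|+\rangle\preceq I-\frac2r\big(I-|u\rangle\langle u|^{\otimes r}\big).$$

A unit vector in the range of $\Pi^\perp$ has squared overlap at most $1-p$ with $u^{\otimes r}$. So every eigenvalue $\cos\vartheta$ of $\Lambda R\Lambda$ on the range of $\Lambda$ is at most $1-2p/r$. Thus $2\sqrt{p/r}\le\vartheta\le\pi$.

Each such eigenvalue contributes its weight in $\zeta$, multiplied by

$$\mathbb E_t\sin^2\frac{t\vartheta}2\ \ge\ \frac12\Big(1-\Big|\frac{\sin(r\vartheta/2)}{r\sin(\vartheta/2)}\Big|\Big)\ \ge\ c\min\{1,r^2\vartheta^2\}.$$

The weights sum to $1-p$, which proves the lower bound. ∎

**Lemma 7.3.** *Fix $\beta>0$, and allow the constants $c,C$ to depend on it. Assume the conditions of Theorem 4.2 on $T$ and $N$. Let $\mathcal S$ consist of at most $2N^{2\ell}$ Hermitian matrices with $\overline{\mathrm{tr}}\,S^2=1$. Suppose that, with probability at least $\beta$, the vector $|e^{i\theta H}\rangle$ is $(m',\beta)$-aligned with $\mathcal S$ for some $m'\le m$. Then both conclusions of Theorem 4.2 hold for $H$.*

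*Proof.* For $S\in\mathcal S$, the function $\overline{\mathrm{tr}}(Se^{i\theta G})$ is $\theta/N$-Lipschitz in the Gaussian coordinates. Its mean is $\overline{\mathrm{tr}}S\cdot\mathbb E\,\overline{\mathrm{tr}}\,e^{i\theta G}$, which is $O(1/N)$ by Lemma A.1. Gaussian concentration bounds its $2k$th absolute moment by $(Ck/N^2)^k$. By Lemma 7.1(a), the GUE case has

$$\mathbb E\,p\le2(Ckr)^kN^{-3/2}.$$

The quantity $p_0$ is nonincreasing in $m$ and is at least $\frac12(\beta/4m)^k$. Take the exponent in $N\ge(2mT)^{C\ell}$ large enough. Then Lemma 7.1(b) gives $p\ge p_0/4$ on the aligned event. In the GUE case, $r^2\,\mathbb Ep$ is an arbitrarily small fraction of $p_0$.

Measuring $\Pi$ therefore has advantage at least $cp_0$, and the walk has advantage at least $c\min\{1,rp_0\}$. Finally, $p_0\ge\frac12\min\{1,T(cT/\ell m)^\ell\}$, because $r\ge T/6$ and $k\le2\ell$. ∎

### 7.3 The Design

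*Proof of Theorem 4.2.* Let $M=N^2$, and let $g$ be a standard Gaussian vector in $\mathbb R^M$. We choose three independent random objects.

- **Signs.** The vector $s\in\{\pm1\}^M$ is uniform on the dual of the extended BCH code of designed distance $2\ell+2$. It takes at most $2M^\ell$ values, and its coordinates are $(2\ell+1)$-wise independent uniform signs.
- **Magnitudes.** The unit vector $\omega$ has nonnegative entries and the same moments through degree $2\ell$ as $(|g_y|/\|g\|)_y$. By Carathéodory's theorem, it can be supported on at most $(M+1)^{2\ell}$ points.
- **Radius.** The law of $\varrho^2$ is the $(\ell+1)$-point Gauss quadrature for $\|g\|^2/M$. Its Jacobi matrix has diagonal entries $1+4i/M$ and off-diagonal entries $\sqrt{2i(M+2i-2)}/M$, with $i\le\ell$. Hence $\varrho^2=1+O(\sqrt\ell/N)$ always.

Put $x=\varrho\,(s_y\omega_y)_y$. Consider a monomial in $x$ of degree at most $2\ell+1$. If some exponent is odd, the signs make its mean vanish. Otherwise its degree is at most $2\ell$, and the magnitudes and radius give it the Gaussian mean. So $x$ has the moments of $g/\sqrt M$ through degree $2\ell+1$.

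Let $\Phi$ be any linear isometry from $\mathbb R^M$ onto the Hermitian matrices with inner product $\overline{\mathrm{tr}}(YZ)$. Then $X=\Phi x$ is a GUE $(2\ell+1)$-design. Put $\sigma=s/\sqrt M$, and let $\mathcal S$ be the set of values of $\Phi\sigma$.

We now choose $\Phi$ uniformly at random and verify two properties. Below, $o(1)$ tends to zero as $N\to\infty$, uniformly under our assumption on $N$.

**Boundedness.** For a fixed unit vector $z$, the matrix $\Phi z$ has the law of $G/(\overline{\mathrm{tr}}\,G^2)^{1/2}$. The support of $x$ has $N^{O(\ell)}$ points, and $\ell\le\log N$. By (2) and a union bound, $\|X\|\le3$ on the entire support with probability $1-o(1)$.

**Alignment.** Take $m$ independent samples $(\sigma_j,x_j)$. Put $h=m^{-1/2}\sum_jx_j$, so that $H=\Phi h$.

For $i\ne j$, each of $\langle\sigma_i,\sigma_j\rangle$, $\langle\sigma_i,x_j\rangle$ and $\langle x_i,x_j\rangle$ has second moment $1/M$. Also $\langle\sigma_j,x_j\rangle=\varrho_j\sum_y\omega_{j,y}/\sqrt M$. The factor after $\varrho_j$ has the same first two moments as $\|g\|_1/(\sqrt M\|g\|)$. Its mean is therefore at least $\sqrt{2/\pi}$, and its variance is $O(1/M)$.

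By Chebyshev's inequality, except with probability $O(m^2/N)$, all the cross terms are at most $N^{-1/2}$ in absolute value and every $\langle\sigma_j,x_j\rangle$ is at least $3/4$. On this event,

$$\|h\|=1+o(1),\qquad\langle\sigma_j,h\rangle\ge0.7/\sqrt m .$$

Moreover, the Gram matrix of the $\Phi\sigma_j$ is within $mN^{-1/2}$ of the identity. Symmetric orthonormalization gives vectors $e_j$ with $\|e_j-\Phi\sigma_j\|\le mN^{-1/2}\le\eta$.

Let $\sigma_j^\perp$ be the part of $\sigma_j$ orthogonal to $h$. Then

$$\langle\Phi\sigma_j|e^{i\theta H}\rangle=\frac{\langle\sigma_j,h\rangle}{\|h\|^2}\,\overline{\mathrm{tr}}\big(He^{i\theta H}\big)+\langle\Phi\sigma_j^\perp|e^{i\theta H}\rangle .$$

Given the samples, $H$ has the law of $\|h\|G/(\overline{\mathrm{tr}}\,G^2)^{1/2}$. By Wigner's law, the trace above has modulus at least $\gamma/2$ with probability $1-o(1)$.

Given also $H$, the vector $\Phi\sigma_j^\perp$ has length at most one and a uniformly random direction orthogonal to $H$. The last term thus has second moment at most $1/(M-1)$. With probability $1-o(1)$, it is at most $N^{-1/2}$ for every $j$.

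It follows that $|\langle e_j|e^{i\theta H}\rangle|\ge\gamma/(4\sqrt m)$ for all $j$, with probability $1-o(1)$.

By averaging, we can fix $\Phi$ so that $\|X\|\le3$ always and $|e^{i\theta H}\rangle$ is $(m,\gamma^2/16)$-aligned with probability at least $1/2$. Lemma 7.3 completes the proof. ∎

### 7.4 Pauli Strings

*Proof of Corollary 4.3.* A signed Pauli string has norm one and vanishing odd moments, and $\mathbb EX^{\otimes2}=\mathrm{SWAP}/N$. It is therefore a GUE $3$-design. Theorem 4.1 gives the upper bound.

For the lower bound, let $f(t)=\mathbb E\,\overline{\mathrm{tr}}\,e^{itH}$. Theorem 4.1, applied to Hadamard tests, and Wigner's law show that $f(t)\to J_1(2t)/t$ as $m,N\to\infty$. Since $|f''|\le1$, the derivatives converge too.

For large $m$ and $N$, the variable $|\overline{\mathrm{tr}}(He^{i\theta H})|$ therefore has mean at least $\gamma/2$. Its second moment is at most one. By the Paley–Zygmund inequality, it is at least $\gamma/4$ with probability at least $\gamma^2/16$. The strings are distinct except with probability $m^2/N^2$.

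When both events hold, the overlaps $z_j=|\langle X_j|e^{i\theta H}\rangle|$ satisfy $\sum_jz_j\ge\gamma\sqrt m/4$ and $\sum_jz_j^2\le1$. By Cauchy–Schwarz, at least $\gamma^2m/64$ of them are at least $\gamma/(8\sqrt m)$. Now apply Lemma 7.3 with $\ell=1$, $\beta=(\gamma^2/64)^2$ and $\lfloor T/\theta\rfloor$ queries, taking $\mathcal S$ to be the set of Pauli strings. ∎

## 8. Unitary Designs from Short Sums (Proof of Theorem 4.4)

The terms of [CDX+24] have errors in both basis and spectrum. We remove these errors first, by moving each term to a nearby exact design. Let $\ell=\lfloor q/4\rfloor$. We may assume $N\ge C^q$ and $N\ge2\theta T$, since otherwise (3) exceeds one.

**Lemma 8.1 (Rounding).** *The term $X=UDU^\dagger$ can be coupled with a $5$-bounded GUE $(2\ell+1)$-design $\hat X$ so that $\mathbb E\min\{1,\|X-\hat X\|\}\le C^q/N$.*

*Proof.* **The basis.** Let $\nu$ be the law of $U$, and let $\mu$ be Haar measure. Define the real function

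$$g(V)=\sum_\lambda d_\lambda\,\mathrm{tr}\big(\mathbb E[\lambda(U)]\,\lambda(V)^\dagger\big).$$

The sum runs over the distinct nontrivial irreducible representations $\lambda$ occurring in $U^{\otimes q}\otimes\bar U^{\otimes q}$, and $d_\lambda$ is the dimension of $\lambda$.

Converting the diamond norm to the $2\to2$ norm gives $\|\mathbb E\lambda(U)\|\le2N^{q/2}N^{-5q}$. Since $\sum_\lambda d_\lambda^2\le N^{4q}$, we get $\|g\|_\infty\le1/N$. Hence

$$\hat\nu=\frac{\nu+(1/N-g)\mu}{1+1/N}$$

is a probability measure. It is an exact $q$-design by Schur orthogonality. We couple $\hat U\sim\hat\nu$ with $U$ so that they agree except with probability $1/N$.

**The spectrum.** Let $f_0,\dots,f_{2\ell}$ be the orthonormal polynomials of $\rho_{sc}$, and put $F_i(x)=\int_0^xf_i$. Their coefficients are at most $C^q$. For $a\in\mathbb R^{2\ell+1}$, define

$$D_a=D+\sum_ja_jf_j(D),\qquad\Psi(a)_i=\overline{\mathrm{tr}}\,F_i(D_a)-\overline{\mathrm{tr}}\,F_i(D).$$

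The Jacobian of $\Psi$ has entries $\overline{\mathrm{tr}}\big(f_i(D_a)f_j(D)\big)$. Because $4\ell\le q$, the hypothesis on $D$ puts the Jacobian within $C^q/N$ of the identity at $a=0$. It is also $C^q$-Lipschitz in $a$ while $\|D_a-D\|\le1$.

So for some $\kappa\ge C^{-q}$, the Jacobian is within $1/2$ of the identity on the ball $\|a\|\le2\kappa$. By the contraction principle, every $y$ with $\|y\|\le\kappa$ equals $\Psi(a(y))$ for a continuous choice with $\|a(y)\|\le2\|y\|$.

Draw an independent GUE matrix $G$, and set $y_i=\overline{\mathrm{tr}}\,F_i(G)-\overline{\mathrm{tr}}\,F_i(D)$. By (2) and the hypothesis on $D$, we have $\mathbb E\|y\|\le C^q/N$. Define

$$\hat X=\begin{cases}\hat UD_{a(y)}\hat U^\dagger&\text{if }\|y\|\le\kappa,\\ G&\text{otherwise.}\end{cases}$$

In the first case, $D_{a(y)}$ and $G$ have the same first $2\ell+1$ trace moments. The Haar twirl of a $k$th tensor power depends only on the first $k$ trace moments, and the event $\|y\|\le\kappa$ is invariant under conjugation of $G$. Thus $\hat X$ is an exact GUE $(2\ell+1)$-design.

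In the first case we also have $\|\hat X\|\le3$. So for $\phi$ of degree at most $\ell$,

$$\mathbb E\|\hat X\phi(\hat X)\|^2\le9\,\mathbb E\|\phi(\hat X)\|^2+\mathbb E\|G\phi(G)\|^2\le18\,\mathbb E\|\phi(\hat X)\|^2 .$$

Finally,

$$\mathbb E\min\{1,\|X-\hat X\|\}\le\frac1N+\Pr[\|y\|>\kappa]+C^q\,\mathbb E\|y\|,$$

and Markov's inequality bounds this by $C^q/N$ after enlarging $C$. ∎

*Proof of Theorem 4.4.* Changing the oracle by $\Delta$ in operator norm changes the acceptance probability of a $T$-query algorithm by at most $2T\Delta$. We pass from $W$ to Haar in three steps.

1. Round all $2m$ terms using Lemma 8.1. This costs $C^qmT/N$.
2. Replace the first rounded sum by a GUE matrix, conditioning on the second and absorbing it into the algorithm. Then replace the second. By Theorem 4.1 with time $\theta T$, each replacement costs $CT^2(CT/qm)^\ell$.
3. Replace $e^{i\theta G}e^{i\theta G'}$ by a Haar unitary. By Lemma A.2, this costs $CTN^{-1/3}$.

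This proves (3). For the stated parameters, the ratio $CT/qm$ in (3) is at most $1/2$, and each of the three terms is at most $\delta/3$.

The converse is the usual counting argument [BHH16]. By Carathéodory's theorem, some exact $q$-design is supported on at most $N^{4q}$ unitaries. With this design, $W$ takes at most $N^{8qm}$ values. So $(W|0\rangle)^{\otimes T}$ always lies in a fixed subspace of at most that dimension.

For a Haar unitary, the same state averages to the maximally mixed state on the symmetric subspace. That subspace has dimension at least $(N/T)^T\ge N^{T/2}$. Projecting onto the fixed subspace therefore has advantage at least $1-N^{8qm-T/2}>1/2$. ∎

## 9. Implementation

Simulating $H$ by a single linear combination of block encodings costs about $m^{3/2}$ gates. Summing in stages removes the extra factor $\sqrt m$. Designs of size $T\,\mathrm{poly}(n)$ are already known [CBB+24, MPSY24, CHH+24]. The point here is that the ensemble (1) achieves this size as well.

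**Proposition 9.1.** *Take $C\log(T/\delta)\le q\le cn$ and $m=\lceil CT/q\rceil$ in Theorem 4.4. Suppose that the entries of $D$ are efficiently computable. Suppose also that a circuit for $U_j$ is efficiently computable from a seed of $\mathrm{poly}(n)$ bits, as for random circuits [BHH16]. Then, except with probability $1/N$ over the seeds, $W$ can be implemented within error $1/N$ using $m\,\mathrm{poly}(n)$ gates.*

*Proof.* We have $\|\mathbb EX\|=O(q/N)\le m^{-1/2}$. By the matrix Hoeffding inequality [Tro12], with the stated probability, every interval $J$ of indices satisfies

$$\Big\|\sum_{j\in J}X_j\Big\|\le\kappa\sqrt{|J|},\qquad\kappa=C\sqrt n .$$

We use uniform amplification [GSLW19, Theorem 30]. If $\|Y\|\le1/(2a)$, then $O(a\log(a/\epsilon))$ calls to a block encoding of $Y$ give a block encoding of $aY$ within error $\epsilon$. Take $\epsilon=N^{-4}$. Choose a power of two $b=\Theta(n^2)$ for which amplification by $\sqrt b$ takes at most $b/2$ calls.

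Place the terms at the leaves of a $b$-ary tree, padding with zeros. The level-$i$ circuit receives the seeds below one node in a register. It block-encodes the sum of the corresponding terms divided by $4\kappa b^{i/2}$, a matrix of norm at most $1/4$. Level zero achieves error $\epsilon$ with $\mathrm{poly}(n)$ gates.

To build level $i+1$, prepare a uniform superposition over the $b$ children and copy the selected child's seeds into a work register. Run level $i$, then undo the copy and the preparation. This block-encodes the average over the children. Amplifying by $\sqrt b$ restores the required normalization.

The gate counts satisfy $g_{i+1}\le\frac b2\big(g_i+b^{i+1}\mathrm{poly}(n)\big)$, so $g_i\le b^i\,\mathrm{poly}(n)$. The errors satisfy $\epsilon_{i+1}\le\sqrt b\,\epsilon_i+\epsilon$, so the root has error $O(\sqrt{bm}\,\epsilon)$. The root encodes $H$ with normalization $\mathrm{poly}(n)$. Hamiltonian simulation [GSLW19] then needs $\mathrm{poly}(n)$ calls to it. ∎

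## 10. Discussion

The quadratic dependence on $T$ in [CDX+24] comes from replacing terms one at a time. Against all quantum algorithms, and in large dimension, the worst-case error of the matrix central limit theorem is $T^2(\Theta(T)/\ell m)^\ell$ until it becomes constant. The improvement is a matrix phenomenon, since Lemma 4.5 uses $\tau\le N$.

We leave two questions open.

- **Parallel queries with few moments.** For fixed $\ell$, our results place the worst-case diamond-norm error between $T^{\ell+1}/m^\ell$ and $T^{\ell+2}/m^\ell$. The corresponding thresholds agree up to a constant once $\ell\ge\log m$, but we do not know the exponent for fixed $\ell$.
- **Products with few moments.** Theorem 4.2 concerns a single exponential. For fixed $q$, the product $W$ might become a design before either factor looks Gaussian. For $W$ itself, we prove matching bounds only when $q\ge C\log T$.

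## Appendix A. Product of Two Exponentiated GUE Matrices

The observation that $e^{i\theta G}e^{i\theta G'}$ looks Haar random is due to [CDX+24]. Section 5 gives a short proof in the form we need.

**Lemma A.1.** *We have $|\mathbb E\,\overline{\mathrm{tr}}\,e^{i\theta G}|\le C/N$. For all integers $p\ge1$, we have $\mathbb E\,|\overline{\mathrm{tr}}\,(e^{i\theta G}e^{i\theta G'})^p|\le Cp^2/N$.*

*Proof.* We may assume $2p\theta\le N$. Use Lemma 5.1 with $f=2$, and tensor every $\mathcal K_d$ with a fixed separable infinite-dimensional space. For $d<N$, replace $R_d$ by the isometry in its polar decomposition. For $d\ge N$, replace it by any isometry. In both cases the change has norm at most $3d/N$.

This defines degree-raising operators $L_1,L_2$ with $L_a^\dagger L_b=\delta_{ab}I$. Put $s_a=L_a+L_a^\dagger$. Then

$$\|(G^{(a)}-s_a)\psi\|\le\frac6N\,\|\mathsf d\,\psi\| .$$

In the state given by any unit vector of degree zero, $s_1$ and $s_2$ are free semicircular variables [VDN92]. By our choice of $\theta$, each $e^{i\theta s_a}$ has mean zero. By freeness, so does every alternating product of them.

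Duhamel's formula and Lemma 4.5 show that, after time $\tau\in[1,N]$, the GUE evolution and the free evolution differ by at most $C\tau^2/N$ in norm. This proves the first claim and bounds the mean of $\overline{\mathrm{tr}}\,(e^{i\theta G}e^{i\theta G'})^p$ by $Cp^2/N$. That trace is $\sqrt2\,p\theta/N$-Lipschitz in the Gaussian coordinates, so the Poincaré inequality finishes the proof. ∎

**Lemma A.2.** *An algorithm making $T$ adaptive queries, possibly adjoint or controlled, distinguishes $e^{i\theta G}e^{i\theta G'}$ from a Haar unitary with advantage at most $CTN^{-1/3}$.*

*Proof.* Let $V$ be either random unitary. Both satisfy $\mathbb E|\overline{\mathrm{tr}}\,V^p|\le Cp^2/N$. For Haar measure, this follows from $\mathbb E|\mathrm{tr}\,V^p|^2\le p$ [DE01].

Let $\Delta$ be the discrepancy of the eigenphases of $V$. The Erdős–Turán inequality states that

$$\Delta\le C\Big(\frac1L+\sum_{p\le L}\frac{|\overline{\mathrm{tr}}\,V^p|}p\Big).$$

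Taking $L=\lceil N^{1/3}\rceil$ gives $\mathbb E\Delta\le CN^{-1/3}$.

The $j$th smallest eigenphase is within $2\pi\Delta$ of $2\pi j/N$. Let $\Omega$ be the diagonal matrix of $N$th roots of unity. By conjugation invariance, $V$ can be coupled with a Haar unitary $U$ so that $\|V-U\Omega U^\dagger\|\le2\pi\Delta$. Both ensembles are thus within advantage $CTN^{-1/3}$ of the same ensemble $U\Omega U^\dagger$. ∎
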